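# Viable Pricing Rules without Market Control: An Exact Nash Characterization and a Subgame Perfect Impossibility

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how far the description of manipulation-proof ("viable") linear pricing rules in Ohashi (2022) can be sharpened. The setting is his game without a controller, in which two-period speculators place unit orders, use pure history-dependent strategies, and exploit momentum traders. First, I determine exactly which rules are viable in Nash equilibrium. They are described by finitely many polynomial inequalities, and some lie outside the Huberman–Stanzl no-manipulation region. Second, I show that no such description exists for subgame perfect equilibrium whenever momentum traders are present. Along an explicit parabolic arc of pricing rules, viability is gained and lost infinitely often. Even within the Huberman–Stanzl region, the set of rules viable in subgame perfect equilibrium is not semialgebraic.

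*Keywords:* price impact; manipulation; momentum; subgame perfection; semialgebraic sets

*Journal of Economic Literature* Classification Numbers: G12, D49, C73

## 1 Introduction

This study concerns the ability of a market to deter manipulation with no outside intervention. Ohashi (2022) poses this question in a model with three parameters: the permanent price impact $\lambda$, the immediate price impact $\mu$, and the intensity $\beta$ of momentum trading. In each period, a new speculator may buy or sell one unit, and he closes the position one period later. A pricing rule $(\lambda,\mu)$ is *NE-viable* if no Nash equilibrium (NE) involves trade. It is *SPE-viable* if no subgame perfect equilibrium (SPE) does.

For the market without a controller, Ohashi works with three polynomials:
$$R=\beta\mu^2-2\mu+\lambda,\qquad D=\beta\mu^2-4\mu+4\lambda,\qquad L=\beta\mu^2-2\mu+2\lambda .$$
He gives $R\le0$ and $D<0$ as necessary conditions for NE-viability and leaves their sufficiency open. He gives $L<0$ as a sufficient condition for SPE-viability and notes that it is not necessary. One might expect a few more inequalities to close both gaps. I show that they close the first gap and cannot close the second.

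First, I obtain the exact set of NE-viable rules (Theorem 1). One part of it is $\{R<0,\ D<0\}$, so Ohashi's two conditions are sufficient when $R\ne0$. The other part lies in the range $2\mu<\lambda<3\mu$, where a lone speculator could manipulate the price. There, the next speculator profits by trading against the manipulator, and this deters him. In particular, $R\le0$ is not necessary when strategies may depend on history, as they do in Ohashi's definition of the game.

Second, for each $\beta>0$, I construct an arc of pricing rules along which SPE-viability switches infinitely often (Theorem 2). The switches accumulate at $(\lambda,\mu)=(1/\beta,\,1/(2\beta))$. No finite combination of inequalities that are analytic at this point describes the SPE-viable set near it. The difficulty persists within the no-manipulation region $\lambda\le2\mu$ of the Huberman and Stanzl (2004) benchmark, which Ohashi calls the maximal set. For each $\beta>0$, the SPE-viable rules with $\mu<\lambda<2\mu$ form a nonempty set that is not semialgebraic (Theorem 3).

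The closest earlier work is Ohashi (2022), whose momentum traders come from De Long et al. (1990). Ohashi (2011) studies their exploitation by one large speculator. More recently, Noh (2026) adds price-responsive traders to a Kyle model, and Lee (2026) analyzes round trips under nonlinear transient impact. I know of no earlier exact characterization for the game among overlapping speculators. The deterrence behind Theorem 1 resembles the predatory trading of Brunnermeier and Pedersen (2005).

In finite games, the standard equilibrium correspondences are semialgebraic (Blume and Zame, 1994). Pure-strategy payoff sets of infinitely repeated games can be irregular (Mailath et al., 2002; Berg and Kitti, 2014). In the present model, the irregularity concerns whether any trade can occur at all. My construction of equilibria uses two standard ideas: monotone iteration (Tarski, 1955; Topkis, 1979) and self-generation (Abreu et al., 1990).

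## 2 The Model

Fix $\lambda,\mu>0$ and $\beta\ge0$. Speculator $n\ge1$ orders $x_n\in\{-1,0,1\}$ in period $n$ and $-x_n$ in period $n+1$. The aggregate order $q_n$, which includes the momentum traders' order, and the price $p_n$ satisfy
$$q_n=x_n-x_{n-1}+\beta(p_{n-1}-p_{n-2}),\qquad p_n=p_{n-1}+\mu q_n+(\lambda-\mu)q_{n-1},\tag{1}$$
where $x_0=q_0=0$ and $p_{-1}=p_0$. Speculator $n$ earns $x_n(p_{n+1}-p_n)$. This is the model of Ohashi (2022, Assumption 1) without a controller.

As in his proofs, I impose no sign constraint on prices. For the rules in Section 4, $p_n-p_0$ is bounded uniformly over all histories, so a large $p_0$ keeps prices positive.

### 2.1 Strategies and equilibria

Past prices and aggregate orders are public, and by Eq. (1) they reveal past actions. I therefore identify the history before period $n$ with $h=(x_1,\dots,x_{n-1})$. A pure strategy profile is a map $s$ from histories to $\{-1,0,1\}$. It is an NE if no speculator gains by a unilateral deviation, and an SPE if this holds after every history.

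The market is *NE-viable* (*SPE-viable*) if $x_n=0$ for all $n$ on the path of every NE (SPE). Every SPE is an NE, so NE-viability implies SPE-viability.

If an equilibrium of either kind has trade, then one of the same kind has $x_1=1$. To obtain it, pass to the subgame in which the first trader moves, and reverse all signs if he sells.

Superscripts denote appended actions. For example, $h^{+-}$ is $h$ followed by a purchase and then a sale.

### 2.2 Payoffs

Put
$$a=\beta\mu\ge0,\qquad c=\lambda/\mu-1>-1,\qquad g=a+c-1=R/\mu,$$
and define
$$t_0=1,\qquad t_1=1+g,\qquad t_{n+1}=at_n+ac\,t_{n-1}\quad(n\ge1).\tag{2}$$
By Eq. (1), $t_n$ is the value of $(p_{n+1}-p_n)/\mu$ when every speculator buys. Linearity then gives, for arbitrary actions,
$$\frac{p_{n+1}-p_n}{\mu}=x_{n+1}+gx_n+b(h),\qquad b(h):=\sum_{j=2}^{n}(t_j-t_{j-1})\,x_{n+1-j}.\tag{3}$$
I call $b(h)$ the *drift* at $h=(x_1,\dots,x_{n-1})$. In units of $\mu$, the speculator who moves at $h$ obtains
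$$b(h)+g+s(h^+)\ \text{ by buying},\qquad g-b(h)-s(h^-)\ \text{ by selling},\tag{4}$$
and $0$ by abstaining. Let $\Phi s(h)$ be the largest action that maximizes this payoff.

**Lemma 1.** *If a profile $s_0$ satisfies $s_0\le\Phi s_0$ at every history, then there is an SPE $s\ge s_0$ with $s=\Phi s$. In particular, an SPE exists.*

**Proof.** We have $\Phi s(h)=1$ exactly when buying is weakly best, and $\Phi s(h)=-1$ exactly when selling is strictly best. Raising $s$ raises the payoff from buying and lowers the payoff from selling. Hence $\Phi$ is monotone, and the sequence $\Phi^ns_0$ is nondecreasing. At each history it is eventually constant.

Since $\Phi s(h)$ depends on only two values of $s$, the limit is a fixed point. A fixed point is an SPE because each speculator decides only once. For existence, take $s_0\equiv-1$. ∎

## 3 The Results on NE-Viability

This section determines the NE-viable set for every $\beta\ge0$.

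**Lemma 2.** *A sequence $(x_n)$ is an NE outcome if and only if each speculator obtains at least $\max\{0,\ |b(h)|+g-1\}$ along it, where $h$ is the history at which he moves.*

**Proof.** By Eq. (4), a speculator can secure this amount whatever his successor does. Conversely, prescribe $(x_n)$ on the path, and let the successor of a speculator who deviates to $x$ choose $-x$. Then no deviation yields more than the stated amount. ∎

**Lemma 3.** *Let $g<1$ and $g_+=\max\{g,0\}$. An NE with trade exists if and only if one of the following holds.*

- *(I) $t_n\ge g_+$ for all $n\ge1$.*
- *(II) For some $m\ge1$, we have $t_1,\dots,t_m\ge g_+$, $\ t_m\ge\max\{1,g+\frac12\}$, and $t_{m+1}\ge2g$.*
- *(III) For some $m\ge1$, we have $t_1,\dots,t_m\ge g_+$ and $t_m\ge2$.*

**Proof.** After $n-1$ purchases, the drift is $t_n-1-g$. Speculator $n$ then obtains $t_n-1+x_{n+1}$ by buying, and his bound in Lemma 2 is $\max\{0,\ t_n-2,\ 2g-t_n\}$.

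Consider an NE with $x_1=1$. The initial run of purchases is infinite, ends with an abstention, or ends with a sale. In these three cases, Lemma 2 gives (I), (II), and (III), respectively.

Conversely, under (I), the path on which everyone buys satisfies Lemma 2. Under (III), let the first $m$ speculators buy, and continue according to any SPE. Under (II) with $t_{m+1}\le2$, let the first $m$ buy and the next abstain, and continue according to any SPE. These paths also satisfy Lemma 2. Finally, (II) with $t_{m+1}>2$ implies (III). ∎

Let $V_1(\beta)$ be the set of rules with $R<0$ and $D<0$. Let $V_2(\beta)$ be the set of rules that satisfy all of
$$R<\mu,\qquad \beta\lambda<1,\qquad \beta\mu L<2R,$$
and at least one of
$$\beta\mu L<R+\frac\mu2,\qquad \beta^2\mu^2L+\beta(\lambda-\mu)(R+\mu)<2R .$$

**Theorem 1.** *Let $\beta\ge0$. The market is NE-viable if and only if $(\lambda,\mu)\in V_1(\beta)\cup V_2(\beta)$. Every rule in $V_1(\beta)$ has $\lambda<\mu$, and every rule in $V_2(\beta)$ has $2\mu<\lambda<3\mu$. If $R<0$ or $R\ge\mu$, then SPE-viability and NE-viability are equivalent.*

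**Proof.** See Appendix B.1. ∎

The set $V_2(\beta)$ is never empty. For any fixed ratio $\lambda/\mu\in(2,3)$, its inequalities hold when $\mu$ is small.

**Corollary 1.** *If $\beta=0$, the market is NE-viable if and only if $\lambda<\mu$ or $2\mu<\lambda<3\mu$.*

For example, let $\beta=0$ and $\lambda=5\mu/2$, and suppose that speculator 1 buys. Speculator 2 earns at least $\mu$ by selling and at most $0$ otherwise. He therefore sells, and speculator 1 loses $\mu/2$.

This example shows that Propositions 2 and 3 and Corollary 1 of Ohashi (2022) need amendment. Their derivation holds the successor's action fixed after a deviation, whereas the strategies of the game allow the successor to react.

## 4 The Results on SPE-Viability

By Theorem 1, only the range $0\le R<\mu$ remains. This section shows that the SPE-viable rules in this range admit no description like that of Theorem 1. Fix $\beta>0$.

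### 4.1 Rules near the critical point

I call $(\lambda,\mu)=(1/\beta,\,1/(2\beta))$ the *critical point*. There, $(a,c)=(\frac12,1)$, and Eq. (2) has characteristic roots $1$ and $-\frac12$. For nearby rules, write the roots as $r$ and $-\kappa$, where
$$r=1-\varepsilon,\qquad \kappa=\tfrac12+\nu,\qquad a=r-\kappa,\qquad c=\frac{r\kappa}{r-\kappa}.$$
The pair $(\varepsilon,\nu)$ is a local coordinate system. I work in the wedge
$$\varepsilon>0,\qquad -\tfrac25\varepsilon\le\nu\le\tfrac18\varepsilon.\tag{5}$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$, uniformly in this wedge. Define
$$\delta=\frac{\varepsilon r^3}{r^2-\kappa^2},\qquad \varphi=\frac{(1+\kappa)\kappa^3}{r^2-\kappa^2},\qquad F=\frac{\varphi}{1-\kappa},\qquad \tau=\max\{\tfrac12,\,1-g\}.$$
Up to errors $O(\varepsilon^2)$, Taylor expansion gives
$$c=1+\varepsilon+4\nu,\qquad g=\tfrac12+3\nu,\qquad \delta=\tfrac43\varepsilon,\qquad F=\tfrac12+\tfrac43\varepsilon+5\nu.\tag{6}$$
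Put $\Lambda=\log_2(1/\varepsilon)$ and $\ell=\lceil\Lambda\rceil$.

Let $z_j$ be the history made of $j$ copies of the block $(+,-)$, with $z_0$ empty. Appendix A shows that
$$b(z_j)=F-F\kappa^{2j}+\sigma_j,\qquad b(z_j^+)=-F-\delta+F\kappa^{2j+1}+r\sigma_j,\tag{7}$$
where $\sigma_j=\varepsilon\delta\sum_{k=0}^{j-1}r^{2k}$. Because $\ell\varepsilon\to0$, we have, uniformly for $j\le\ell$,
$$\kappa^{2j}=(1+o(1))\,4^{-j},\qquad \sigma_j=\left(\tfrac43+o(1)\right)j\varepsilon^2=o(\varepsilon).\tag{8}$$

Thus, when purchases and sales alternate, the drift swings ever closer to values near $\pm\frac12$. The next two propositions link viability to the side on which it first crosses a threshold. Both hold for all sufficiently small $\varepsilon$ in the wedge (5).

**Proposition 1.** *Suppose that, for some $i\le\ell$, we have $b(z_i^+)<-\tau$ and $b(z_j)<1-g$ for all $j\le i$. Then the market is SPE-viable.*

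**Proof.** See Appendix B.2. ∎

**Proposition 2.** *Let $i$ be the first index with $b(z_i)\ge\tau$, and let $i=\infty$ if there is none. Suppose that $b(z_j^+)\ge g-1$ for all $j<i$. Then there is an SPE in which speculator 1 buys and earns at least $R>0$.*

**Proof.** See Appendix B.3. ∎

The mechanism is as follows. A purchase is rational only if certain later speculators, on or off the path, would also buy. If the lower threshold is crossed first, one of them must be willing to buy after two excess purchases. The slow root $r$ preserves the effect of this excess, which makes the next lower crossing easier. The excess accumulates until no one will buy. If the upper threshold is crossed first, the same feedback works in the speculators' favor.

### 4.2 The impossibility of a finite characterization

The first crossing occurs after about $\Lambda$ periods, and its side depends on the parity of that period. This parity keeps changing as the rule approaches the critical point.

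**Theorem 2.** *Let $\beta>0$, and consider the arc of pricing rules*
$$\mu=\frac{1-20\eta}{2\beta},\qquad \lambda=(2+13\eta)\mu,\qquad 0<\eta<\tfrac1{20}.$$
*There is an integer $i_0$, independent of $\beta$, such that the following holds for every integer $i\ge i_0$ and $\eta=4^{-i}/\theta$.*

*(a) If $41\le\theta\le115$, then no trade is the unique SPE outcome.*

*(b) If $32.5\le\theta\le33.5$, then there is an SPE in which speculator 1 buys and earns more than $\mu/2$.*

**Proof.** On the arc, $a=\frac12-10\eta$, $c=1+13\eta$, and $g=\frac12+3\eta$. Hence $\tau=\frac12$. From $a=\frac12-\varepsilon-\nu$ and the expansion of $c$, the inverse function theorem gives $\varepsilon=9\eta+O(\eta^2)$ and $\nu=\eta+O(\eta^2)$. For large $i$, the rule therefore lies in the wedge (5), and $i\le\ell$. By Eq. (6),
$$\delta=12\eta+O(\eta^2),\qquad F=\tfrac12+17\eta+O(\eta^2).$$
Substituting $4^{-i}=\theta\eta$ into Eqs. (7) and (8) gives, uniformly in $\theta\in[32.5,115]$,
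$$\begin{aligned}
\max_{j\le i}b(z_j)=b(z_i)&=\tfrac12+\left(17-\tfrac\theta2+o(1)\right)\eta,\\
b(z_i^+)&=-\tfrac12+\left(\tfrac\theta4-29+o(1)\right)\eta,\\
\min_{j<i}b(z_j^+)&\ge-\tfrac12+\left(\theta-29+o(1)\right)\eta .
\end{aligned}$$

In case (a), the first line is below $\frac12-3\eta=1-g$, and the second is below $-\frac12=-\tau$. Proposition 1 applies.

In case (b), the first line exceeds $\frac12=\tau$, and the third exceeds $-\frac12+3\eta=g-1$. Proposition 2 applies, and $R=\mu g>\mu/2$. ∎

**Corollary 2.** *Let $\beta>0$, and let $U$ be an open neighborhood of the critical point. The set of SPE-viable rules in $U$ is not a finite Boolean combination of sets $\{f>0\}$ with $f$ real analytic on $U$.*

**Proof.** Along the arc, each such $f$ is analytic in $\eta$ at $0$, so its sign is constant for small $\eta>0$. Membership in a finite Boolean combination is therefore constant for small $\eta>0$. This contradicts Theorem 2. ∎

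The arc also gives a lower bound on the number of speculators whose incentives a proof of viability must use. For small $\eta$, consider a speculator $n\le1/(25\eta)$. At each of his histories, Eq. (A.1) gives $|b(h)|\le F+n\delta<1$. By Eq. (4), the profile $s\equiv1$ then satisfies all his incentive constraints. Hence the viability in Theorem 2(a) does not follow from the constraints of the first $1/(25\eta)>4^i$ speculators. By comparison, Ohashi's condition $L<0$ uses the constraints of two.

The arc lies just outside the maximal set $\lambda\le2\mu$. The last result treats the inside of that set.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities, and a function is semialgebraic if its graph is. I use two standard facts (see Bochnak et al., 1998). First, any set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic (Tarski–Seidenberg). Second, a positive semialgebraic function on $(0,\varepsilon_0)$ is asymptotic to $C\varepsilon^q$ as $\varepsilon\to0$, for some $C>0$ and rational $q$.

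**Theorem 3.** *Let $\beta>0$. The set of SPE-viable rules with $\mu<\lambda<2\mu$ is nonempty and is not semialgebraic.*

**Proof.** Let $\alpha=F+\delta-(1-g)$, which is a rational function of $(\varepsilon,\nu)$. By Eq. (6), $\alpha=\frac83\varepsilon+8\nu+O(\varepsilon^2)$.

Consider the rules in the wedge with $0\le\alpha\le\varepsilon^{3/2}$. For small $\varepsilon$, every value of $\alpha$ in this interval occurs, by continuity. These rules have $\nu=-\varepsilon/3+o(\varepsilon)$. Hence $\tau=1-g$ and $c=1-\varepsilon/3+o(\varepsilon)$, so $\mu<\lambda<2\mu$. By Eq. (7),
$$b(z_j^+)-(g-1)=F\kappa^{2j+1}+r\sigma_j-\alpha.\tag{9}$$

Suppose that $\alpha\ge2\varepsilon^2\Lambda$. At $j=\ell$, expression (9) equals $(\frac43+o(1))\varepsilon^2\Lambda-\alpha$, which is negative. For $j\le\ell$, we also have
$$b(z_j)\le F+\sigma_\ell=1-g-\delta+o(\varepsilon)<1-g .$$
The market is SPE-viable by Proposition 1.

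Suppose instead that $\alpha\le\frac12\varepsilon^2\Lambda$. If $j\le\Lambda/2$, then $F\kappa^{2j+1}\ge(\frac14+o(1))\varepsilon>\alpha$. If $j>\Lambda/2$, then $r\sigma_j\ge(\frac23+o(1))\varepsilon^2\Lambda>\alpha$, because $\sigma_j$ increases in $j$. Thus expression (9) is positive for every $j$. By Proposition 2, the market is not SPE-viable.

Let $\alpha^*(\varepsilon)$ be the infimum of $\alpha$ over the SPE-viable rules under consideration with a given $\varepsilon$. For small $\varepsilon$, we have shown that
$$\tfrac12\,\varepsilon^2\log_2(1/\varepsilon)\le\alpha^*(\varepsilon)\le2\,\varepsilon^2\log_2(1/\varepsilon).$$
The parameters $(\lambda,\mu)$ are rational functions of $(\varepsilon,\nu)$. If the set in the theorem were semialgebraic, then $\alpha^*$ would be semialgebraic, and hence asymptotic to some $C\varepsilon^q$. The two bounds rule this out. ∎

By Theorem 1, none of the rules in Theorem 3 is NE-viable. The two notions of viability therefore differ even within the maximal set.

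## 5 Concluding remarks

In Ohashi's game without a controller, the description of viable rules by polynomial inequalities can be completed for Nash equilibrium. For subgame perfect equilibrium with $\beta>0$, it cannot. Near the critical point, viability depends on the incentives of arbitrarily distant speculators, and it changes infinitely often as the parameters move monotonically along an arc.

This study does not classify every rule with $0\le R<\mu$ under subgame perfection, and it does not compute $i_0$. The proofs rely on pure strategies, unit orders, and the absence of noise. Whether the switching survives without these assumptions remains open.

## Appendix

## A The difference equation near the critical point

The solution of Eq. (2) is
$$t_n=\frac{r^{n+2}-(-\kappa)^{n+2}}{r^2-\kappa^2},$$
as one checks at $n=0,1$. Hence $t_{j+2}-t_{j+1}=-\delta r^j-\varphi(-\kappa)^j$ for $j\ge0$. For $h=(x_1,\dots,x_{n-1})$, define
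$$u(h)=F+\varphi\sum_{j=0}^{n-2}(-\kappa)^jx_{n-1-j},\qquad w(h)=\delta\sum_{j=0}^{n-2}r^jx_{n-1-j}.$$
By Eq. (3),
$$b(h)=F-u-w,\qquad 0\le u\le2F,\qquad |w|\le n\delta.\tag{A.1}$$
The empty history has $(u,w)=(F,0)$. A purchase maps $(u,w)$ to $(2F-\kappa u,\ rw+\delta)$, and a sale maps it to $(2\kappa F-\kappa u,\ rw-\delta)$. Therefore,
$$b(h^+)=-F+\kappa u-rw-\delta,\qquad b(h^-)=(1-2\kappa)F+\kappa u-rw+\delta.\tag{A.2}$$
Blocks of two actions act as follows:
$$\begin{aligned}
(+,-):\quad&(u,w)\mapsto(\kappa^2u,\ \ r^2w-\varepsilon\delta),\\
(+,+):\quad&(u,w)\mapsto(\kappa^2u+2\varphi,\ \ r^2w+(1+r)\delta),\\
(-,-):\quad&(u,w)\mapsto(\kappa^2u+2\kappa\varphi,\ \ r^2w-(1+r)\delta).
\end{aligned}\tag{A.3}$$
In particular, $u(z_j)=F\kappa^{2j}$ and $w(z_j)=-\sigma_j$. This proves Eq. (7).

For small $\varepsilon$, Eqs. (5) and (6) give
$$|F-\tau|\le2\varepsilon,\qquad F<1-g+2.5\varepsilon,\qquad \tau\le1-g+0.4\varepsilon,\qquad (1+r)\delta\ge2.6\varepsilon.\tag{A.4}$$

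**Lemma 4.** *Let $\varepsilon$ be small, and append at most $\ell$ blocks $(+,-)$ to a history. If initially $w\ge2.6\varepsilon$, then $w\ge2.5\varepsilon$ after each block. If initially $w\le-2.6\varepsilon$, then $w\le-2.5\varepsilon$ after each block. After exactly $\ell$ blocks, $u=O(\varepsilon^2)$.*

**Proof.** After $j\le\ell$ blocks, $w$ becomes $r^{2j}w-\sigma_j=(1+o(1))w+o(\varepsilon)$. After $\ell$ blocks, $u\le2F\kappa^{2\ell}=O(\varepsilon^2)$ by Eq. (8). ∎

## B Proofs

### B.1 Proof of Theorem 1

We have $D/\mu=a+4c$ and $\beta\lambda=a+ac$. Moreover,
$$t_2=(1+g)^2-c^2=\beta L,\qquad \mu t_3=\beta^2\mu^2L+\beta(\lambda-\mu)(R+\mu).$$
Thus $V_2(\beta)$ is defined by
$$g<1,\qquad a+ac<1,\qquad t_2<2g,\qquad\text{and}\qquad \left(t_2<g+\tfrac12\ \text{ or }\ t_3<2g\right).$$
The inequality $t_2<2g$ means $c^2>1+g^2$. It forces $c>1$ and hence $g>0$. Also, $g<1$ forces $c<2$, and $D<0$ forces $c<0$. This proves the stated ranges of $\lambda/\mu$.

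*Case 1: $g\ge1$.* Take an SPE with $s=\Phi s$. Speculator 1 obtains at least $g-1\ge0$ by buying, so his largest best action is not $0$. The market is viable in neither sense.

*Case 2: $g<0$ and $D<0$.* Put $k=-c>0$, so that $a<4k$. If $a=0$, then $t_1<0$. If $a>0$, put $\rho_n=t_n/t_{n-1}$, and note that $\rho_1<1$. As long as $t_1,\dots,t_n>0$,
$$\rho_{n+1}=a-\frac{ak}{\rho_n}\le\rho_n-\left(2\sqrt{ak}-a\right),$$
and $2\sqrt{ak}-a>0$. Hence $t_n$ decreases strictly from $t_0=1$ until it becomes nonpositive. If it reaches $0$, the next term is negative.

In either event, the sequence $(t_n)_{n\ge1}$ has a negative term, and all earlier terms are below $1$. Conditions (I)–(III) fail, so the market is viable in both senses.

*Case 3: $g<0$ and $D\ge0$.* I claim that $(t_n)$ is nonnegative and nonincreasing.

If $c\ge0$, nonnegativity is immediate. We have $t_1-t_0=g<0$ and $t_2-t_1=g(1+g)-c^2\le0$. Eq. (2) propagates these signs to all later differences.

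If $c=-k<0$, then $a\ge4k$. The increasing map $\rho\mapsto a-ak/\rho$ sends $[a/2,\infty)$ into itself. Since $\rho_1=a-k\in[a/2,1)$ and $\rho_2\le\rho_1$, all the ratios $\rho_n=t_n/t_{n-1}$ lie in $[a/2,1)$. This proves the claim.

By Eq. (3), $|b(h)|\le t_1=1+g$ at every history. Under $s\equiv1$, buying yields at least $0$, and selling yields at most $2g<0$. Hence $s\equiv1$ is an SPE, and the market is viable in neither sense.

*Case 4: $0\le g<1$.* If $t_2\ge2g$, then (II) holds with $m=1$. Assume from now on that $t_2<2g$. Then $c>1$, $g>0$, and every $t_n$ is nonnegative. If $a+ac\ge1$, then $t_n\ge1$ for all $n$, and (I) holds.

Assume also that $a+ac<1$. Then $\max\{t_n,t_{n+1}\}$ is nonincreasing and tends to $0$. In particular, $t_n\le t_1<2$. Conditions (I) and (III) fail, and only (II) remains. There are three possibilities.

- If $t_3<2g$, then $t_n<2g$ for all $n\ge2$, so (II) fails.
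- If $t_3\ge2g$ and $t_2\ge g+\frac12$, then $g>\frac12$ because $t_2<2g$. Hence (II) holds with $m=2$.
- If $t_3\ge2g$ and $t_2<g+\frac12$, I show below that $t_4\le t_2$. Together with $t_3\le t_1$ and Eq. (2), this gives $t_{n+2}\le t_n$ for all $n\ge1$. Thus $t_n<\min\{2g,\ g+\frac12\}$ for every even $n\ge2$. One of $m$ and $m+1$ is even, so (II) fails.

It remains to prove $t_4\le t_2$ in the last possibility. Write $y=a+c=1+g\in(1,2)$. Eq. (2) gives
$$t_2=a(y+c),\qquad t_3=a\left(y^2+a(y-a)\right),\qquad t_4=a^2y(y+2c).$$
The inequality $t_2<g+\frac12$ means $c^2>(y-\frac12)^2+(\frac12)^2$. By the Cauchy–Schwarz inequality, $c>\frac{12}{13}(y-\frac12)+\frac5{13}\cdot\frac12$. Equivalently,
$$a<\bar a:=\frac{2y+7}{26}.$$
For fixed $y$, the expression for $t_3$ increases in $a\in[0,y]$. Hence
$$t_3<\psi(y):=\bar a\left(y^2+\bar a(y-\bar a)\right).$$
On $[1,2]$, the function $\psi$ is a sum of products of positive increasing affine functions, so it is convex. Since $\psi(\frac53)<1.31<\frac43$ and $\psi(2)<1.98<2$, we have $\psi(y)<2(y-1)=2g$ on $[\frac53,2]$.

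Therefore $t_3\ge2g$ forces $y<\frac53$, and so $ay<\frac{31}{78}\cdot\frac53<\frac23$. Because $c\le y$,
$$t_4\le\tfrac23\,a(y+2c)\le a(y+c)=t_2 .\qquad ∎$$

### B.2 Proof of Proposition 1

**Lemma 5.** *Let $0<g<1$, and let $s$ be an SPE. Suppose that $s(h)=1$, $b(h)<1-g$, and $b(h^+)<0$. Then either $s(h^{++})=1$, or both $s(h^{+-})=1$ and $b(h^+)\ge-\tau$.*

**Proof.** Buying at $h$ must yield at least $0$. Since $b(h)+g<1$, this requires $s(h^+)\ge0$.

If $s(h^+)=0$, selling at $h^+$ must yield at most $0$. Thus $s(h^{+-})\ge g-b(h^+)>0$. This gives $s(h^{+-})=1$ and $b(h^+)\ge g-1\ge-\tau$.

If $s(h^+)=1$, buying at $h^+$ must be at least as good as selling. Thus $s(h^{++})+s(h^{+-})\ge-2b(h^+)>0$. Unless $s(h^{++})=1$, this gives $s(h^{+-})=1$ and $b(h^+)\ge-\frac12\ge-\tau$. ∎

Suppose, for a contradiction, that an SPE $s$ has $s(z_0)=1$. The hypothesis $b(z_i^+)<-\tau$ and Eq. (7) imply $F+\delta>\tau$.

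*Step 1: the first block $(+,+)$.* For $j\le i$, Eqs. (7) and (8) give $b(z_j^+)\le-(1-\kappa)F+o(1)<0$. Apply Lemma 5 successively at $z_0,z_1,\dots$. Its second alternative is impossible at $z_i$, so $s(z_j^{++})=1$ for some $j\le i$. At this history,
$$w=(1+r)\delta-r^2\sigma_j=\left(\tfrac83+o(1)\right)\varepsilon\ge2.6\varepsilon .$$

*Step 2: an infinite sequence of buyers.* Let $s(h)=1$ and $w(h)\ge2.5\varepsilon$. By Eqs. (A.1), (A.2), and (A.4),
$$b(h)\le F-w<1-g,\qquad b(h^+)\le(2\kappa-1)F-\delta<0 .$$
By Lemma 5, we can append $(+,+)$ or $(+,-)$ to reach another history at which $s=1$. We use $(+,-)$ only when $b(h^+)\ge-\tau$. By Eq. (A.2) and $F+\delta>\tau$, such a block requires
$$\kappa u\ge rw.\tag{B.1}$$

Start at the history from Step 1 and repeat this operation. By Lemma 4, a run of up to $\ell$ blocks $(+,-)$ that begins with $w\ge2.6\varepsilon$ keeps $w\ge2.5\varepsilon$. The run cannot be longer, because (B.1) fails after $\ell$ blocks. The block $(+,+)$ that follows restores $w\ge2.6\varepsilon$, by Eqs. (A.3) and (A.4). The construction therefore continues forever, with $s=1$ and $w\ge2.5\varepsilon$ after every block.

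*Step 3: $w$ becomes large.* Let $W=w-2\varepsilon u$. By Eqs. (A.3) and (B.1), a block $(+,-)$ changes $W$ by
$$\begin{aligned}
-(1-r^2)w-\varepsilon\delta+2\varepsilon(1-\kappa^2)u
&\ge\varepsilon\left[\left(\frac{2(1-\kappa^2)r}{\kappa}-2\right)w-\delta\right]\\
&=\varepsilon\left[(1+o(1))w-\delta\right]\ \ge\ \varepsilon^2 .
\end{aligned}$$
Since $\varphi=\frac14+o(1)$, a block $(+,+)$ that starts from $w\le0.6$ changes $W$ by at least
$$-2\varepsilon w+(1+r)\delta-4\varepsilon\varphi\ \ge\ \left(-1.2+\tfrac83-1+o(1)\right)\varepsilon\ \ge\ \varepsilon^2 .$$
If $w$ never exceeded $0.6$, then $W$ would grow without bound, although $W\le w$. Hence the sequence reaches a history with $w>0.6$.

*Step 4: the contradiction.* When $w>0.6$, inequality (B.1) fails, because $\kappa u\le2\kappa F=\frac12+o(1)$. The next block is therefore $(+,+)$. It replaces $w$ by $r^2w+(1-r^2)\delta/\varepsilon$, which again exceeds $0.6$. Thus every later block is $(+,+)$.

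By Eq. (3), the drift then converges to
$$\sum_{j\ge2}(t_j-t_{j-1})=-(1+g)<-1 .$$
By Eq. (4), selling is strictly better than buying whenever $b(h)<-1$. This contradicts $s=1$ along the sequence. ∎

### B.3 Proof of Proposition 2

Let $\mathcal P$ be the smallest set of histories that contains $z_0$ and has the following two properties.

- If $h\in\mathcal P$, then $h^{--}\in\mathcal P$.
- If $h\in\mathcal P$ and $b(h)<\tau$, then $h^{+-}\in\mathcal P$.

Note that $\kappa^2F+2\kappa\varphi=\kappa(2-\kappa)F\le F$. By Eq. (A.3), it follows that $u\le F$ and $w\le0$ on $\mathcal P$. Hence, for every $h\in\mathcal P$,
$$b(h)\ge0,\qquad b(h^-)\ge(1-2\kappa)F>g-1.\tag{B.2}$$
I claim also that
$$h\in\mathcal P\ \text{ and }\ b(h)<\tau\quad\Longrightarrow\quad b(h^+)\ge g-1.\tag{B.3}$$

If $h=z_j$, then $j<i$, and (B.3) is the hypothesis of the proposition.

Otherwise, $h$ contains a last block $(-,-)$, followed by some number $j\ge0$ of blocks $(+,-)$. Just after that block $(-,-)$, we have $w\le-2.6\varepsilon$. By Lemma 4 and Eq. (A.4), $\ell$ further blocks $(+,-)$ would give a drift of at least $F+2.5\varepsilon-O(\varepsilon^2)>\tau$. The definition of $\mathcal P$ and $b(h)<\tau$ therefore imply $j<\ell$. By Lemma 4, $w(h)\le-2.5\varepsilon$.

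The inequality $b(h)<\tau$ also gives $u>F-\tau-w$. Substituting this into Eq. (A.2) and using Eq. (A.4), we obtain
$$\begin{aligned}
b(h^+)&>-\tau-(1-\kappa)(F-\tau)-(\kappa+r)w-\delta\\
&\ge-\tau+\left(-1+\tfrac{15}4-\tfrac43+o(1)\right)\varepsilon\\
&>-\tau+0.4\varepsilon\ \ge\ g-1 .
\end{aligned}$$
This proves (B.3).

Define a profile $s_0$ as follows.

- Put $s_0=1$ on $\mathcal P$.
- Put $s_0(h^-)=0$ for each $h\in\mathcal P$, and put $s_0(h^+)=0$ for each $h\in\mathcal P$ with $b(h)<\tau$.
- Put $s_0=-1$ elsewhere.

The first two clauses do not conflict, because all histories in $\mathcal P$ have even length. I verify that $s_0\le\Phi s_0$.

Suppose that $s_0(h)=0$. Then $s_0(h^-)=1$, and $b(h)\ge g-1$ by (B.2) or (B.3). Selling yields $g-b(h)-1\le0$, so $\Phi s_0(h)\ge0$.

Suppose that $h\in\mathcal P$. Selling yields $g-b(h)$. If $b(h)<\tau$, buying yields $b(h)+g$, which is at least $\max\{0,\ g-b(h)\}$ because $b(h)\ge0$. If $b(h)\ge\tau$, buying yields $b(h)+g-1$, which is at least $\max\{0,\ g-b(h)\}$ by the definition of $\tau$. In both cases, $\Phi s_0(h)=1$.

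Lemma 1 now gives an SPE $s\ge s_0$. Since $b(z_0)=0<\tau$, we have $s(z_0)=1$ and $s(z_0^+)\ge0$. Speculator 1 therefore buys and earns at least $\mu g=R$. ∎
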